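# A short proof of strong convergence for quadratic minimization with countable constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short, self-contained proof of the strong convergence theorem of Kirihara, Kurokawa and Takahashi. It concerns the minimization of a strongly convex quadratic function over the nonempty common fixed point set of countably many nonexpansive mappings on a real Hilbert space. The proof treats the decrease of distance produced by a W-mapping as a penalty term, and reduces the theorem to one linear recursion. It allows any weights in $(0,1)$ and any nonnegative step sizes that tend to zero and have infinite sum.

*2020 Mathematics Subject Classification.* 47H09, 47J25, 65K10.

*Key words and phrases.* Quadratic minimization, nonexpansive mapping, W-mapping, penalty method.

## 1. Introduction

Let $T_1,T_2,\dots$ be nonexpansive mappings on a real Hilbert space $H$ whose set $F$ of common fixed points is nonempty. Given $u\in H$ and a strongly positive self-adjoint bounded linear operator $A$ on $H$, we are concerned with the problem

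$$
\min\{f(x):x\in F\},\qquad f(x)=\frac12\langle Ax,x\rangle-\langle u,x\rangle. \tag{P}
$$

For finitely many mappings, cyclic methods for (P) were analyzed by Yamada, Ogura, Yamashita and Sakaniwa [14] and by Xu [12]. For countably many, Kirihara, Kurokawa and Takahashi [5] used the W-mappings $W_n$ of [10, 8], with weights $\alpha_k$, to define the iteration

$$
x_1\in H,\qquad x_{n+1}=\beta_nu+(I-\beta_nA)W_nx_n .
$$

Their main result [5, Theorem 4.1] says that $\{x_n\}$ converges strongly to the solution of (P) if $0<\alpha_k\le b<1$, $0\le\beta_n\le1$, $\beta_n\to0$, $\sum\beta_n=\infty$ and $\sum|\beta_{n+1}-\beta_n|<\infty$. Their proof bounds the iterates and shows that $x_{n+1}-x_n\to0$. It then uses the limit mapping $W=\lim W_n$, the description of its fixed points in [8], and the variational inequality associated with (P).

Other approaches are available. Iemoto and Takahashi [4] treated strongly monotone Lipschitz operators without the last condition on $\{\beta_n\}$, for weights in a compact subinterval of $(0,1)$; see [1, Theorem 3.4]. Aoyama and Kimura [1, Theorem 3.2] reduced such iterations to the Halpern iteration, which is the case $A=I$. Recently, Sulaver [9, Theorem 4.3] proved convergence of a viscosity scheme that includes this case, for arbitrary weights in $(0,1)$, using a descent inequality for $W_n$ in place of the limit mapping. The combination of [9] and [1] is the most direct earlier route known to us. The proof in [9] bounds the iterates, shows that $x_{n+1}-x_n\to0$ along certain subsequences, and applies a variational inequality along them. It then separates two cases, in the manner of Maingé [6], according to whether the distance to the solution is eventually nonincreasing.

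In this paper, we keep the descent inequality, which we reprove in a few lines, and dispense with all of these further steps, including the reduction to $A=I$. Let $z$ solve (P). A gradient step can increase the distance to $z$ only if it lands where $f<f(z)$, and then the squared distance grows by $O(\beta_n)$. But the set $\{f\le f(z)-\varepsilon\}$ is weakly compact and misses $F$, and on such a set the next W-mapping lowers the squared distance by a fixed amount. So, if the error is measured at $W_nx_n$, one linear recursion holds for *every* large $n$.

This proves the theorem of [5] without the bound $b$ or the condition $\sum|\beta_{n+1}-\beta_n|<\infty$. In view of [1, 4, 9], our contribution is the proof rather than the weaker hypotheses.

## 2. Preliminaries

Throughout, $H$ is a real Hilbert space, $I$ is its identity mapping, and $\to$ and $\rightharpoonup$ denote strong and weak convergence. For $x,y\in H$ and $\lambda\in\mathbb R$,

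$$
\|\lambda x+(1-\lambda)y\|^2=\lambda\|x\|^2+(1-\lambda)\|y\|^2-\lambda(1-\lambda)\|x-y\|^2. \tag{2.1}
$$

A mapping $T:H\to H$ is *nonexpansive* if $\|Tx-Ty\|\le\|x-y\|$ for all $x,y\in H$. We use three textbook facts; see [11].

- The fixed point set $F(T)$ of a nonexpansive mapping is closed and convex.
- A nonempty closed convex set contains a unique point nearest to any given point.
- Every sequence in a bounded closed convex set has a subsequence converging weakly to a point of that set.

Let $\gamma>0$. A self-adjoint bounded linear operator $A$ is *$\gamma$-strongly positive* if $\langle Ax,x\rangle\ge\gamma\|x\|^2$ for all $x\in H$. Then $\langle Ax,y\rangle$ is an inner product whose norm $\|\cdot\|_A$ is equivalent to $\|\cdot\|$. With $a=A^{-1}u$, the function in (P) is

$$
f(x)=\tfrac12\|x-a\|_A^2-\tfrac12\|a\|_A^2 .
$$

Hence $f$ is bounded below, and its sublevel sets are bounded, closed and convex. Moreover, (P) has a unique solution, namely the point of $F$ nearest to $a$ in the norm $\|\cdot\|_A$.

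## 3. Gradient steps and W-mappings

The first lemma is the strongly convex quadratic form of a standard estimate for a gradient step; compare [2, Lemma 2.3].

**Lemma 3.1.** *Let $A$ be a $\gamma$-strongly positive self-adjoint bounded linear operator on $H$, let $u\in H$, and let $f$ be as in* (P). *Let $\beta\ge0$ satisfy $\beta\|A\|\le1$. If $y,z\in H$ and $x=\beta u+(I-\beta A)y$, then*

$$
\|x-z\|^2\le(1-\gamma\beta)\|y-z\|^2+2\beta\bigl(f(z)-f(x)\bigr).
$$

*Proof.* Put $B=I-\beta A$, $p=x-z$ and $q=y-z$. Then $B$ is self-adjoint and positive semidefinite, and $\beta(u-Az)=p-Bq$. Since $f(x)-f(z)=\frac12\langle Ap,p\rangle-\langle u-Az,p\rangle$, we have

$$
\begin{aligned}
\|p\|^2+2\beta\bigl(f(x)-f(z)\bigr)
&=\|p\|^2+\langle p-Bp,p\rangle-2\langle p-Bq,p\rangle\\
&=\langle Bq,q\rangle-\langle B(p-q),p-q\rangle\\
&\le(1-\gamma\beta)\|q\|^2. \qquad\square
\end{aligned}
$$

Given mappings $T_1,T_2,\dots$ on $H$ and weights $\alpha_1,\alpha_2,\dots\in(0,1)$, Takahashi's *W-mappings* [10] are defined by

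$$
U_{n,n+1}=I,\qquad U_{n,k}=\alpha_kT_kU_{n,k+1}+(1-\alpha_k)I\quad(k=n,\dots,1),\qquad W_n=U_{n,1}.
$$

The next lemma is all that we need to know about them. In its proof, (3.1) is the descent inequality of [9, Theorem 3.1], and the last step is the classical demiclosedness argument; see [7].

**Lemma 3.2.** *Let $T_1,T_2,\dots$ be nonexpansive mappings on $H$, let $z\in F=\bigcap_{k=1}^\infty F(T_k)$, and let $W_n$ be the W-mappings with weights $\alpha_k\in(0,1)$. Then the functions*

$$
D_n(x)=\|x-z\|^2-\|W_nx-z\|^2
$$

*are nonnegative. If $K$ is a bounded closed convex set disjoint from $F$, there is $\delta>0$ such that $D_n\ge\delta$ on $K$ for all sufficiently large $n$.*

*Proof.* Put $r_{n,k}(x)=\|x-T_kU_{n,k+1}x\|$ for $1\le k\le n$. For fixed $n$ and $x$, write $d_k=\|x-z\|^2-\|U_{n,k}x-z\|^2$. From (2.1) and $\|T_kU_{n,k+1}x-z\|\le\|U_{n,k+1}x-z\|$, we get

$$
d_k\ge\alpha_kd_{k+1}+\alpha_k(1-\alpha_k)\,r_{n,k}(x)^2 .
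$$

Since $d_1=D_n(x)$ and $d_{n+1}=0$, it follows that

$$
D_n(x)\ge\sum_{k=1}^n\alpha_1\cdots\alpha_k(1-\alpha_k)\,r_{n,k}(x)^2\ge0. \tag{3.1}
$$

If the second assertion fails, there are $n_i\to\infty$ and $y_i\in K$ with $D_{n_i}(y_i)\to0$. We may assume that $y_i\rightharpoonup w\in K$. Fix $k$. For $n_i>k$,

$$
\begin{aligned}
\|y_i-T_kw\|&\le r_{n_i,k}(y_i)+\|U_{n_i,k+1}y_i-w\|\\
&\le r_{n_i,k}(y_i)+\alpha_{k+1}r_{n_i,k+1}(y_i)+\|y_i-w\|.
\end{aligned}
$$

The first two terms in the last line tend to $0$ by (3.1). As $\{y_i\}$ is bounded and $y_i\rightharpoonup w$, we obtain

$$
\|w-T_kw\|^2=\lim_{i\to\infty}\bigl(\|y_i-T_kw\|^2-\|y_i-w\|^2\bigr)\le0 .
$$

This holds for every $k$, so $w\in K\cap F$, a contradiction. $\square$

## 4. Main theorem

The following statement contains [5, Theorem 4.1].

**Theorem 4.1.** *Let $T_1,T_2,\dots$ be nonexpansive mappings on a real Hilbert space $H$ with $F=\bigcap_{k=1}^\infty F(T_k)\ne\emptyset$, and let $W_n$ be the W-mappings with weights $\alpha_k\in(0,1)$. Let $A$ be a $\gamma$-strongly positive self-adjoint bounded linear operator on $H$, and let $u\in H$. Suppose that $\beta_n\ge0$, $\beta_n\to0$ and $\sum_{n=1}^\infty\beta_n=\infty$. Then, for every $x_1\in H$, the sequence given by*

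$$
x_{n+1}=\beta_nu+(I-\beta_nA)W_nx_n
$$

*converges strongly to the unique solution $z$ of* (P).

*Proof.* Put $s_n=\|W_nx_n-z\|^2$ and $M=f(z)-\inf_Hf<\infty$. By Lemma 3.1, for all large $n$,

$$
\|x_{n+1}-z\|^2\le(1-\gamma\beta_n)s_n+2\beta_n\bigl(f(z)-f(x_{n+1})\bigr). \tag{4.1}
$$

Let $\varepsilon>0$. The set $K=\{x\in H:f(x)\le f(z)-\varepsilon\}$ is bounded, closed and convex. It is disjoint from $F$ because $z$ minimizes $f$ on $F$. Take $D_n$ and $\delta$ from Lemma 3.2. Then, for all large $n$,

$$
2\beta_n\bigl(f(z)-f(x)\bigr)\le D_{n+1}(x)+2\beta_n\varepsilon\qquad\text{for all }x\in H. \tag{4.2}
$$

Indeed, the left side is at most $2\beta_nM\le\delta$ on $K$, and at most $2\beta_n\varepsilon$ outside $K$.

Choose $N$ so that (4.1), (4.2) and $\gamma\beta_n\le1$ hold for $n\ge N$. Taking $x=x_{n+1}$ in (4.2), we get

$$
s_{n+1}=\|x_{n+1}-z\|^2-D_{n+1}(x_{n+1})\le(1-\gamma\beta_n)s_n+2\beta_n\varepsilon
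$$

for $n\ge N$. Subtracting $2\varepsilon/\gamma$ and iterating gives

$$
s_{n+1}-\frac{2\varepsilon}{\gamma}\le\Bigl(s_N-\frac{2\varepsilon}{\gamma}\Bigr)\prod_{j=N}^n(1-\gamma\beta_j).
$$

The product tends to $0$ since $\sum\beta_j=\infty$. Thus $\limsup s_n\le2\varepsilon/\gamma$ for every $\varepsilon>0$, that is, $s_n\to0$. Finally, (4.1) yields $\|x_{n+1}-z\|^2\le s_n+2\beta_nM\to0$. $\square$

**Remark.** For $\beta_n>0$, inequality (4.2) says that $z$ minimizes $f+D_{n+1}/(2\beta_n)$ over all of $H$, up to $\varepsilon$. This is the principle behind the classical exterior penalty method. The uniform decrease in Lemma 3.2 is akin to the quasi-shrinking property of Yamada and Ogura [13], which concerns the distance to the fixed point set. Uniform estimates over all approximate fixed points, in place of estimates along an orbit, are also used in proof mining; see [3]. The product estimate at the end is the usual one for Halpern-type recursions; see [12].

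## 5. Applications

The argument extends beyond quadratic functions. A mapping $G:H\to H$ is *$\kappa$-strongly monotone* if $\langle Gx-Gy,x-y\rangle\ge\kappa\|x-y\|^2$ for all $x,y\in H$, where $\kappa>0$. If $G$ is also Lipschitz and $F$ is nonempty, closed and convex, there is a unique $z\in F$ such that

$$
\langle Gz,x-z\rangle\ge0\qquad\text{for all }x\in F; \tag{5.1}
$$

see [1, Remark 2.3 and Lemma 2.4]. The next theorem includes [5, Theorem 5.1] and the theorem of Iemoto and Takahashi as stated in [1, Theorem 3.4].

**Theorem 5.1.** *Let $H$, $F$, $\{W_n\}$ and $\{\beta_n\}$ be as in Theorem 4.1. Let $G:H\to H$ be $\kappa$-strongly monotone and $L$-Lipschitz, where $0<\kappa\le L$. Then, for every $x_1\in H$, the sequence given by $x_{n+1}=(I-\beta_nG)W_nx_n$ converges strongly to the solution $z\in F$ of* (5.1).

*Proof.* Put $\gamma=\kappa/2$ and

$$
f(x)=\langle Gz,x-z\rangle+\frac\gamma2\|x-z\|^2 .
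$$

This function is bounded below and has bounded closed convex sublevel sets. By (5.1), $z$ minimizes it on $F$. The proof of Theorem 4.1 uses only these properties, Lemma 3.2 and (4.1), so it suffices to verify (4.1).

Let $n$ be so large that $\beta_n\le\kappa/L^2$. Put $p=x_{n+1}-z$, $q=W_nx_n-z$ and

$$
h=p+\beta_nGz=q-\beta_n(GW_nx_n-Gz).
$$

Then $\|h\|^2\le(1-2\kappa\beta_n+L^2\beta_n^2)\|q\|^2\le(1-\gamma\beta_n)^2\|q\|^2$ and $1-\gamma\beta_n>0$. Hence

$$
2\|p\|^2+2\beta_n\langle Gz,p\rangle=2\langle h,p\rangle\le(1-\gamma\beta_n)\bigl(\|p\|^2+\|q\|^2\bigr).
$$

Since $f(z)=0$, this rearranges to (4.1). $\square$

We also recover the Halpern-type result [5, Theorem 5.2].

**Theorem 5.2.** *Let $H$, $F$, $\{W_n\}$ and $\{\beta_n\}$ be as in Theorem 4.1, and let $u,x_1\in H$. Then the sequence given by $x_{n+1}=\beta_nu+(1-\beta_n)W_nx_n$ converges strongly to the point of $F$ nearest to $u$.*

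*Proof.* Apply Theorem 4.1 with $A=I$, for which $f(x)=\frac12\|x-u\|^2-\frac12\|u\|^2$. $\square$
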